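# LIPSCHITZ RETRACTIONS AND STABILITY IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

□ *In every separable symmetrically normed ideal whose norm is not equivalent to the operator norm, the positive part is shown to have the least Lipschitz constant among all retractions onto the cone of positive semidefinite operators. For the trace norm, the best modulus of continuity of a retraction on a ball centered at 0 is of order δ log log(1/δ), and the best Lipschitz constant for n × n matrices is of order log log n. The same holds for decompositions of an operator as a difference of positive operators, so the Lipschitz decomposition problem for ordered Banach spaces has a negative answer. For the operator norm, the perturbed optimality conditions of a semidefinite program can have locally unique Lipschitzian solutions only if the constraint operator has closed range and finite dimensional kernel.*

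**Keywords** Lipschitz decomposition; Lipschitz retraction; Positive part; Semidefinite programming; Strong regularity; Trace class.

**Mathematics Subject Classification** 90C22; 90C31; 46B40; 47A55; 47B10.

## 1. INTRODUCTION

The sensitivity analysis of semidefinite programs [5, 21] uses two properties of the cone $\mathcal S_+$ of positive semidefinite matrices. An infeasible matrix can be replaced with a feasible one in a Lipschitzian way, and the complementarity relation can be given Lipschitzian coordinates. For the Frobenius norm, both are provided by the positive part $A\mapsto A_+$.

Penot [17] studied this cone on a Hilbert space. He straightened it around an operator with closed range by means of a Schur complement, computed its tangent sets there, and observed that the formula for the tangent cone may fail at other operators. One may ask whether the difficulties of infinite dimensions lie in particular formulas or in the cone itself. The positive part is not Lipschitzian for the operator norm [11] or for the trace norm [8], but it is one map among many. For the operator norm, $A\mapsto A+\|A_-\|I$ is a retraction onto $\mathcal S_+$ with Lipschitz constant at most 2. Our purpose is to determine what an arbitrary map can achieve.

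We show first that the operator norm is the only exception. For every symmetric norm not equivalent to it, no retraction onto $\mathcal S_+$ has a smaller Lipschitz constant than the positive part, even locally (Theorem 6). The same is true of every map $R$ satisfying $R(A)\succeq0$ and $R(A)\succeq A$.

This bears on a problem about ordered Banach spaces. If a closed convex cone generates a Banach space, each vector is the difference of two elements of the cone that depend continuously on it [9]. Messerschmidt [16] asked whether the dependence can always be made Lipschitzian, as it can in Banach lattices. We know of no earlier solution. The answer is negative, and the trace class is a counterexample (Corollary 10).

Our second aim is to measure the defect exactly for the trace norm. The best modulus of continuity on a ball is of order $\delta\log\log(1/\delta)$, and the positive part attains it (Theorems 3 and 9). For $n\times n$ matrices the best Lipschitz constant is of order $\log\log n$ (Theorem 11). Here the positive part, whose constant is of order $\log n$ [8], is not optimal, but a classical smoothing of it is.

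The upper estimate for the modulus holds for all symmetric norms, with an absolute constant. For the operator norm, an estimate with an iterated logarithm is due to Aleksandrov and Peller [1]. For the trace norm, the earlier estimates known to us are Kosaki's inequality with exponent $1/2$ [12], the Hölder estimates of any exponent less than 1 obtained by combining [8] with [18], and the weak type estimate of [6].

Finally, we return to the setting of [17], in which constraints are measured in the operator norm. The complementarity set is locally a Lipschitz retract exactly at those points whose primal component has closed range and finite dimensional kernel (Theorem 13). These two properties are therefore necessary for the Lipschitzian stability of the optimality conditions, whatever the decision space (Corollary 14).

Some of our tools are classical. The link between the positive part and triangular truncation is found in [8, 13], the use of the Hilbert matrix in [14], and the averaging of projections in [15, 20]. The additional idea is to adjoin eigenvalues of very high multiplicity, which forces an arbitrary Lipschitzian map, once averaged, to behave like a function of one real variable.

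Section 2 contains the upper estimate. Section 3 compares arbitrary retractions with the positive part, and section 4 treats the trace norm. The consequences for semidefinite programming are drawn in section 5.

## 2. A CONTINUITY ESTIMATE FOR THE POSITIVE PART

Let $Z$ be a separable infinite dimensional Hilbert space, real or complex. We denote by $\mathcal S$ the real Banach space of bounded symmetric (self-adjoint) operators on $Z$ with the operator norm $\|\cdot\|$, and by $\mathcal S^n$ the space of self-adjoint $n\times n$ matrices. In each space, $\mathcal S_+$ is the cone of those $A$ with $A\succeq0$. The positive and negative parts of $A$ are $A_+$ and $A_-:=A_+-A$.

Let $s_1(T)\ge s_2(T)\ge\cdots$ be the singular values of $T$. A *symmetric norm* $\|\cdot\|_E$ is a norm on operators of finite rank that is a symmetric gauge function of the singular values [4, 10]. We denote by $\varphi(n)$ the norm of an orthogonal projector of rank $n$ and we assume $\varphi(1)=1$. The norm is equivalent to the operator norm if, and only if, $\varphi$ is bounded. Examples are the trace norm $\|\cdot\|_1$, the Hilbert–Schmidt norm $\|\cdot\|_2$ and the Ky Fan norms $\|T\|_{(k)}:=s_1(T)+\dots+s_k(T)$.

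The completion $\mathcal S_E$ of the space of symmetric operators of finite rank is a space of compact operators. For the trace norm it is denoted by $\mathcal S_1$. We shall use the inequality $\|UTV\|_E\le\|U\|\,\|T\|_E\|V\|$ and two consequences of Weyl's inequalities:

$$s_k(B_-)\le s_k(A_-)+\|B-A\|,\qquad \|A_-\|_E=\min_{X\succeq0}\|A-X\|_E. \tag{1}$$

The letter $C$ stands for an absolute constant that may change from line to line. We set

$$\ell(t):=\log(2+\log t),\qquad t\ge1.$$

This function is positive, increasing and concave.

**Lemma 1.** *Let $X,Y$ be positive semidefinite matrices, let $T$ be a matrix of compatible format and let $W:=XT+TY$. Then $\|TY\|_2\le\|W\|_2$. If $0<\sigma\le\tau$, $Y\preceq\tau I$, and either $Y\succeq\sigma I$ or $X\succeq\sigma I$, then for every symmetric norm*

$$\|TY\|_E\le C\,\ell(\tau/\sigma)\,\|W\|_E.$$

*Proof.* In bases of eigenvectors of $X$ and $Y$ one has $W_{ij}=(x_i+y_j)T_{ij}$, whence the first assertion.

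Suppose $Y\succeq\sigma I$. Multiplying the equation on the left by spectral projectors of $X$, we are reduced to three cases. If $X\preceq(\sigma/2)I$, then $\|XT\|_E\le\frac12\|TY\|_E$, so that $\|TY\|_E\le2\|W\|_E$. If $X\succeq2\tau I$, then $\|XT\|_E\ge2\|TY\|_E$, so that $\|TY\|_E\le\|W\|_E$.

In the third case the spectrum of $X$ lies in $[\sigma/2,2\tau]$, so that $|\log x_i-\log y_j|\le N:=1+\log(\tau/\sigma)$. Fix a smooth compactly supported function $\chi$ equal to 1 on $[-1,1]$ and set $g(s):=\chi(s/N)/(1+e^s)$. Then

$$(TY)_{ij}=g(\log x_i-\log y_j)W_{ij}.$$

The integrals of $|g|$, $|g'|$ and $|g''|$ are at most $CN$, $C$ and $C$. Thus $g(s)=\int\gamma(\xi)e^{is\xi}d\xi$ with $|\gamma(\xi)|\le C\min\{N,|\xi|^{-1},\xi^{-2}\}$, and

$$TY=\int\gamma(\xi)X^{i\xi}WY^{-i\xi}\,d\xi,\qquad\int|\gamma|\le C(1+\log N).$$

As $X^{i\xi}$ and $Y^{-i\xi}$ are unitary, the estimate follows.

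If instead $X\succeq\sigma I$, we multiply on the right by the spectral projectors of $Y$ for $[0,\sigma/2)$ and $[\sigma/2,\tau]$. On the first part one has $\|XT\|_E\ge2\|TY\|_E$. The second part has just been treated, with $\sigma/2$ in place of $\sigma$. □

In the next proof, the small eigenvalues are handled with a Cayley transform. This device is familiar in the study of matrices of low displacement rank [2].

**Lemma 2.** *Let $A,B\in\mathcal S^n$, let $r\ge1$ be an integer and let $0<\sigma\le\tau$. Suppose that $\|B-A\|\le\sigma$, $s_{r+1}(A_-)\le\tau$ and $s_{r+1}(B_-)\le\tau$. Then*

$$\|B_+-A_+\|_{(r)}\le Cr\sigma\,\ell(\tau/\sigma).$$

*If moreover $B-A$ has rank at most $r$, the same bound holds for $\|B_+-A_+\|_1$.*

*Proof.* Let $\|\cdot\|_E$ be $\|\cdot\|_{(r)}$ in the first case and $\|\cdot\|_1$ in the second. In both cases $D:=B-A$ satisfies $\|D\|_E\le r\sigma$. Let $P$ and $Q$ be the spectral projectors of $A$ and $B$ for $(-\infty,0)$. Since $A_-=-AP$ and $B_-=-QB$,

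$$B_+-A_+=D-QDP+B_-(I-P)-(I-Q)A_-.$$

By symmetry it suffices to estimate the last term. Set $X:=B_+$, $Y:=A_-$ and $T:=(I-Q)P$. Then $\|T\|\le1$, $(I-Q)A_-=TY$ and

$$W:=XT+TY=(I-Q)DP.$$

Let $F_1,F_2,F_3$ be the spectral projectors of $Y$ for $[0,\sigma]$, $(\sigma,\tau]$ and $(\tau,\infty)$. As $F_3$ has rank at most $r$, Lemma 1 gives

$$\|TYF_3\|_1\le\sqrt r\,\|WF_3\|_2\le r\sigma,\qquad\|TYF_2\|_E\le Cr\sigma\,\ell(\tau/\sigma).$$

Since $\|TYF_1\|\le\sigma$, the first assertion is proved.

Now suppose that $D$, and hence $W$, has rank at most $r$. Given $s>0$, let $F$ be the spectral projector of $Y$ for $(s/2,s]$ and let $c(x):=(x-s)/(x+s)$. Then $\|c(X)\|\le1$, $\|Fc(Y)\|\le1/3$ and

$$TF-c(X)TFc(Y)=2s(X+sI)^{-1}WF(Y+sI)^{-1}.$$

The left-hand side has operator norm at most $4/3$ and trace norm at least $\frac23\|TF\|_1$. The right-hand side has rank at most $r$. Therefore $\|TF\|_1\le2r$ and $\|TYF\|_1\le2rs$. Summing over $s=\sigma,\sigma/2,\sigma/4,\dots$, we get $\|TYF_1\|_1\le4r\sigma$. □

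**Theorem 3.** *There is an absolute constant $C$ such that, for every symmetric norm and all distinct $A,B\in\mathcal S_E$,*

$$\|B_+-A_+\|_E\le C\,\|B-A\|_E\;\ell\!\left(1+\frac{\|A_-\|_E}{\|B-A\|_E}\right). \tag{2}$$

*Proof.* Suppose first that $A$ and $B$ are matrices. Arrange the eigenvalues of $D:=B-A$ by decreasing absolute value, and let $D_j$ be the part of its spectral decomposition with indices at least $2^j$. Set

$$A_j:=A+D_j,\qquad\sigma_j:=s_{2^j}(D),\qquad a_j:=s_{2^j}(A_-).$$

Then $A_0=B$ and $\|A_j-A\|=\sigma_j$. The matrix $A_j-A_{j+1}$ has rank at most $2^j$ and operator norm at most $\sigma_j$.

Given $k\ge1$, let $J$ be such that $2^J\le k<2^{J+1}$. By (1), the second assertion of Lemma 2 applies to $A_j,A_{j+1}$ with $r=2^j$, $\sigma=\sigma_j$ and $\tau=\sigma_j+a_j$. Its first assertion applies to $A_{J+1},A$ with the parameters of index $J$. Since $\|\cdot\|_{(k)}\le2\|\cdot\|_{(2^J)}$, we obtain

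$$\|B_+-A_+\|_{(k)}\le C\sum_{j=0}^J2^j\sigma_j\,\ell(1+a_j/\sigma_j),$$

where terms with $\sigma_j=0$ are omitted.

Let $t>0$. As $\ell(1+s)$ increases and $\ell(1+s)/s$ decreases with $s$, one has $\sigma\ell(1+a/\sigma)\le\ell(1+t)(\sigma+a/t)$. Moreover $\sum_{j\le J}2^js_{2^j}(T)\le2\|T\|_{(k)}$ for every $T$. Hence, for all $k$,

$$\|B_+-A_+\|_{(k)}\le C\ell(1+t)\sum_{i=1}^k\big(s_i(D)+t^{-1}s_i(A_-)\big).$$

Symmetric gauge functions respect such inequalities between partial sums, by Ky Fan's dominance theorem [4]. Thus

$$\|B_+-A_+\|_E\le C\ell(1+t)\big(\|D\|_E+t^{-1}\|A_-\|_E\big).$$

Taking $t:=\|A_-\|_E/\|D\|_E$, or letting $t\to0$ if $A_-=0$, we get (2).

In particular, the positive part is uniformly continuous on bounded sets of operators of finite rank. Its continuous extension to $\mathcal S_E$ is again the positive part, because that map is continuous for the operator norm. So (2) holds on $\mathcal S_E$. □

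## 3. RETRACTIONS ONTO THE CONE $\mathcal S_+$

The positive part belongs to both of the following classes of maps.

**Definition 4.** Let $U$ be a nonempty open subset of $\mathcal S_E$ (or of $\mathcal S^n$) and let $R$ map $U$ into the positive cone of the same space. We call $R$ a *retraction* if $U$ meets $\mathcal S_+$ and $R(A)=A$ for all $A\in U\cap\mathcal S_+$. We call $R$ a *majorant* if $R(A)\succeq A$ for all $A\in U$.

A majorant amounts to a decomposition $A=R(A)-(R(A)-A)$ into positive semidefinite terms. The modulus of continuity of $R$ is

$$\omega_R(\delta):=\sup\{\|R(A)-R(B)\|_E:\ A,B\in U,\ \|A-B\|_E\le\delta\}.$$

Let us say that a map $G$ from a ball of $\mathcal S^n$ centered at 0 into $\mathcal S^n$ is *reduced* if

(i) $G(A)\succeq0$ for all $A$, and $G(A)\succeq A$ whenever $A\succeq0$;

(ii) $\|G(0)\|_E\le1$;

(iii) $G(VAV^*)=VG(A)V^*$ for all orthogonal (or unitary) $V$.

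By (iii), $G(A)$ commutes with every isometry commuting with $A$. Hence $G(A)=f(A)$ for some nonnegative function $f$ on the spectrum of $A$. This function may depend on $A$.

**Lemma 5.** *Let $R$ be a uniformly continuous retraction or majorant on an open subset $U$ of $\mathcal S_E$. There exists $r>0$ such that, for all $n\ge1$ and $\delta>0$, there is a reduced map $G$ on the closed ball of radius $r/\delta$ of $\mathcal S^n$ satisfying*

$$\|G(A)-G(B)\|_E\le\delta^{-1}\omega_R(\delta\|A-B\|_E).$$

*Proof.* Choose $M\in U$ of finite rank. If $R$ is a retraction, take $M\succeq0$; this is possible because each element of $\mathcal S_E$ is a limit of its compressions to finite dimensional subspaces. Let $r$ be the radius of a closed ball centered at $M$ and contained in $U$.

As $R(M)$ is compact and $\ker M$ is infinite dimensional, there is a linear isometry $J$ from the $n$-dimensional space into $\ker M$ with $\|J^*R(M)J\|_E\le\delta$. The map

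$$G_0(A):=\delta^{-1}J^*R(M+\delta JAJ^*)J$$

satisfies (i), (ii) and the required estimate. These properties pass to $G(A):=\int V^*G_0(VAV^*)V\,dV$, where $dV$ is the Haar probability of the orthogonal (or unitary) group. This map satisfies (iii). □

**Theorem 6.** *Suppose the symmetric norm $\|\cdot\|_E$ is not equivalent to the operator norm. If some retraction or majorant on an open subset of $\mathcal S_E$ is Lipschitzian with constant $L$, then*

$$\|A_+-B_+\|_E\le L\|A-B\|_E\qquad\text{for all }A,B\in\mathcal S_E.$$

*Proof.* Let $\mathcal F$ be the set of functions $f:\mathbb R\to\mathbb R$ such that $f(0)=0$, $f(\lambda)\ge\max(\lambda,0)$ for all $\lambda$, and

$$\|f(A)-f(B)\|_E\le L\|A-B\|_E \tag{3}$$

for symmetric matrices $A,B$ of every size. The main point is that $\mathcal F$ is nonempty.

Fix a finite set $\Sigma\subset[-\rho,\rho]$ containing 0, an integer $m\ge1$ and $\eta>0$. Given integers $n_1\le n_2\le n_3$, let $D$ be a diagonal matrix with spectrum $\Sigma$ in which each negative eigenvalue has multiplicity $n_1$, each positive one has multiplicity $n_2$, and 0 has multiplicity $n_3$. Note that $\|D_-\|_E$ does not depend on $n_2,n_3$ and that $\|D\|_E$ does not depend on $n_3$. Since $\varphi$ is unbounded, we can choose $n_1$, then $n_2$, then $n_3$, so that

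$$L\rho\varphi(m)\le\eta\varphi(n_1),\qquad L\|D_-\|_E\le\eta\varphi(n_2),\qquad1+L\|D\|_E\le\eta\varphi(n_3). \tag{4}$$

Lemma 5, with $\delta$ small, provides an $L$-Lipschitzian reduced map $G$ on a ball containing all the matrices $A\oplus D$, where $A\in\mathcal S^m$ has its spectrum in $\Sigma$. Write $G(A\oplus D)=f_A(A)\oplus f_A(D)$ with $f_A:\Sigma\to\mathbb R_+$, and put $f:=f_0$.

We compress three matrices to the eigenspaces of $D$. The matrix $G(A\oplus D)-G(0\oplus D)$ has norm at most $L\rho\varphi(m)$. The matrix $G(0\oplus D_+)-G(0\oplus D)$ has norm at most $L\|D_-\|_E$, and by (i) its compression to the eigenspace of $\lambda>0$ dominates $(\lambda-f(\lambda))I$. The matrix $G(0\oplus D)$ has norm at most $1+L\|D\|_E$. In view of (4), these facts give

$$|f_A-f|\le\eta\ \text{ on }\Sigma,\qquad f(\lambda)\ge\lambda-\eta\ \text{ for }\lambda\in\Sigma,\qquad0\le f(0)\le\eta.$$

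Compressing $G(A\oplus D)-G(B\oplus D)$ to the first summand, we then obtain

$$\|f(A)-f(B)\|_E\le L\|A-B\|_E+2\eta\varphi(m)$$

for $A,B\in\mathcal S^m$ with spectra in $\Sigma$. This inequality extends to smaller matrices by adding zero blocks. For $A=\lambda I$ and $B=0$ it gives $f(\lambda)\le L|\lambda|+3\eta$.

Now let $\Sigma$ increase to $\mathbb Q$, with $m\to\infty$ and $\eta\varphi(m)\to0$. A diagonal subsequence of the functions $f$ converges on $\mathbb Q$. The limit satisfies (3) for matrices with rational spectra, so it is $L$-Lipschitzian. Its continuous extension to $\mathbb R$ belongs to $\mathcal F$.

The set $\mathcal F$ is convex, and it is compact for pointwise convergence. It is stable under the commuting continuous linear maps $f\mapsto t^{-1}f(t\,\cdot)$, $t>0$. By the Markov–Kakutani theorem, these maps have a common fixed point in $\mathcal F$. It has the form $f(\lambda)=a\lambda_++b\lambda_-$ with $1\le a\le L$ and $b\ge0$. Since $(a+b)A_+=f(A)+bA$,

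$$\|A_+-B_+\|_E\le\frac{L+b}{a+b}\|A-B\|_E\le L\|A-B\|_E$$

for operators of finite rank. The general case follows by density and Theorem 3. □

The excluded norms do behave differently, and we obtain a complete classification. The norms for which the positive part is Lipschitzian are described in [13]; they include the Schatten norms with $1<p<\infty$ [8].

**Corollary 7.** *For a symmetric norm, the following assertions are equivalent:*

(a) *there is a Lipschitzian retraction on $\mathcal S_E$;*

(b) *there is a Lipschitzian majorant on $\mathcal S_E$;*

(c) *the positive part is Lipschitzian on $\mathcal S_E$, or the norm is equivalent to the operator norm.*

*Proof.* By Theorem 6, it remains to construct both maps on the compact operators with the operator norm.

Let $h(x):=(x^2-x)/(1+x^2)$ and $\varepsilon:=\|A_-\|$. Set $R(A):=A+\varepsilon h(A/\varepsilon)$, with $R(A):=A$ when $\varepsilon=0$. Since $h(0)=0$ and $x+h(x)=x^2(x+1)/(1+x^2)\ge0$ for $x\ge-1$, this is a retraction. It is Lipschitzian in $A$, uniformly for fixed $\varepsilon$, because $h$ is a linear combination of $1$ and $(x\pm i)^{-1}$. It is Lipschitzian in $\varepsilon$ because $h(x)-xh'(x)$ is bounded. Thus (a) follows from (1).

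Next fix an orthonormal basis $(e_k)$, and let $d_k(A)$ be the norm of the restriction of $A$ to the closed span of $e_k,e_{k+1},\dots$. The map $A\mapsto\Delta(A):=\operatorname{diag}(d_k(A))$ is 1-Lipschitzian, with compact positive values. For $j\in\mathbb Z$, let $F_j$ project onto the span of those $e_k$ for which $2^{-j-1}<d_k(A)\le2^{-j}$. Then $\|F_iAF_j\|\le2^{-\max(i,j)}$, and $Ae_k=0$ if $d_k(A)=0$. As $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$,

$$z^*Az\le\sum_{i,j}2^{-|i-j|/2}\,2^{-i/2}\|F_iz\|\,2^{-j/2}\|F_jz\|\le6\sum_j2^{-j}\|F_jz\|^2\le12\,z^*\Delta(A)z.$$

So $12\Delta$ is a Lipschitzian majorant. □

## 4. THE CASE OF THE TRACE NORM

We now make the preceding argument quantitative. Given orthonormal vectors $u_1,\dots,u_N,v_1,\dots,v_N$ and a real $N\times N$ matrix $P$, set

$$\widehat P:=\sum_{i,j}P_{ij}(v_ju_i^*+u_iv_j^*),\qquad\check P:=\sum_{i,j}P_{ij}(v_ju_i^*-u_iv_j^*).$$

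Both operators have operator norm $\|P\|$ and trace norm $2\|P\|_1$. If $S$ is symmetric with $Su_i=a_iu_i$ and $Sv_j=b_jv_j$, then

$$\check PS-S\check P=\widehat Q\quad\text{with }Q_{ij}=(a_i-b_j)P_{ij}. \tag{5}$$

Let $H$ be the $N\times N$ matrix with $H_{ij}=1/(i-j)$ for $i\ne j$ and zero diagonal. Hilbert's inequality and a direct summation give

$$\|H\|\le\pi,\qquad\sum_{i>j}H_{ij}\ge N(\log N-1). \tag{6}$$

**Lemma 8.** *Let $N\ge3$, $q:=40N$ and $n\ge q^{7N}$. Endow $\mathcal S^n$ with the trace norm. Let $G$ be a reduced map on the closed ball of radius $q^{5N}$ such that*

$$\|G(A)-G(B)\|_1\le L(\|A-B\|_1+1)$$

*on that ball. Then $L\ge(\log N-1)/12$.*

*Proof.* We may suppose $L\le N$. For $1\le i,j\le N$, set $\lambda_i:=q^{2i}$ and $\mu_j:=q^{2j-1}$. Let $T\in\mathcal S^n$ have each $-\mu_j$ as a simple eigenvalue and each $\lambda_i$ as an eigenvalue of multiplicity $Nq^{2N}$, the remaining eigenvalues being 0. Then

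$$\|T_-\|_1+1\le q^{2N},\qquad\|T\|_1\le q^{5N},\qquad\dim\ker T\ge q^{6N}.$$

Write $G(T)=f(T)$ with $f\ge0$. From $G(T_+)\succeq T_+$ and $\|G(T_+)-G(T)\|_1\le Nq^{2N}$ we get $f(\lambda_i)\ge\lambda_i-1$. From $\|G(T)\|_1\le1+N(q^{5N}+1)\le q^{6N}$ we get $f(0)\le1$.

Let $x$ be a nonzero eigenvalue of $T$. Conjugating $T$ by the isometry that exchanges a unit eigenvector for $x$ with a unit vector of $\ker T$, and using (iii), we get $2|f(x)-f(0)|\le N(2|x|+1)$. Hence $f(x)\le3N|x|$.

Consider the matrix

$$\Theta_{ij}:=\frac{f(\lambda_i)-f(-\mu_j)}{\lambda_i+\mu_j}.$$

For $j\le i$ one has $\mu_j\le\lambda_i/q$, so that $\Theta_{ij}\ge(1-q^{-2}-3/40)/(1+q^{-1})\ge0.9$. For $j>i$ one has $\lambda_i\le\mu_j/q$, so that $\Theta_{ij}\le3N/q\le0.1$. By (6),

$$\pi\|\Theta\|_1\ge\sum_{i>j}(\Theta_{ij}-\Theta_{ji})H_{ij}\ge0.8\,N(\log N-1),$$

and thus $\|\Theta\|_1\ge N(\log N-1)/4$.

Choose unit eigenvectors $u_i$ and $v_j$ of $T$ for $\lambda_i$ and $-\mu_j$. Let $K:=\check P$, where $P_{ij}:=1/(\lambda_i+\mu_j)$. Then $\|K\|^2\le\sum_{i,j}(4\lambda_i\mu_j)^{-1}\le1/4$. For every $S$,

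$$e^KSe^{-K}-S=\int_0^1e^{sK}(KS-SK)e^{-sK}ds,$$

and the integrand is at distance at most $2s\|K\|\,\|KS-SK\|_1$ from $KS-SK$. Therefore

$$\tfrac12\|KS-SK\|_1\le\|e^KSe^{-K}-S\|_1\le\|KS-SK\|_1.$$

By (5), $\|KS-SK\|_1$ equals $2N$ for $S=T$ and $2\|\Theta\|_1$ for $S=f(T)$. Since $e^K$ is an isometry, (iii) yields

$$\|\Theta\|_1\le\|G(e^KTe^{-K})-G(T)\|_1\le L(2N+1)\le3NL,$$

and the result follows. □

**Theorem 9.** *Every retraction or majorant $R$ on an open subset of $\mathcal S_1$ satisfies*

$$\liminf_{\delta\to0_+}\frac{\omega_R(\delta)}{\delta\log\log(1/\delta)}\ge\frac1{12}.$$

*For the positive part on any bounded open set, the upper limit of this quotient is at most an absolute constant.*

*Proof.* The last assertion follows from Theorem 3. The first one is obvious if $R$ is not uniformly continuous.

Otherwise, let $r$ be given by Lemma 5. For small $\delta$, let $N$ be the greatest integer such that $(40N)^{5N}\le r/\delta$. Then $\log N/\log\log(1/\delta)\to1$ as $\delta\to0_+$. Take $n:=(40N)^{7N}$ and the corresponding reduced map $G$. Cutting a segment into pieces of length at most 1, we see that $G$ satisfies the assumption of Lemma 8 with $L=\omega_R(\delta)/\delta$. Hence $\omega_R(\delta)/\delta\ge(\log N-1)/12$. □

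**Corollary 10.** *The separable Banach space $\mathcal S_1$ is ordered by a closed generating cone, but there are no Lipschitzian maps $R,R'$ from $\mathcal S_1$ into that cone such that $A=R(A)-R'(A)$ for all $A$. Such maps do not exist on any nonempty open subset either.*

In finite dimensions one can improve on the positive part. The map below is the Chen–Harker–Kanzow–Smale smoothing, whose matrix form is used in [7], with a parameter proportional to the distance to the cone.

**Theorem 11.** *Given a symmetric norm, set, for $A\in\mathcal S^n$,*

$$R_n(A):=\tfrac12\Big(A+\big(A^2+4\varepsilon(A)^2I\big)^{1/2}\Big),\qquad\varepsilon(A):=\frac{\|A_-\|_E}{\varphi(n)}.$$

*Then $R_n$ is both a retraction and a majorant on $\mathcal S^n$, with Lipschitz constant at most $C\ell(\varphi(n))$.*

*For the trace norm this order is optimal: there is an absolute constant $c>0$ such that every retraction or majorant defined on all of $\mathcal S^n$ has Lipschitz constant at least $c\,\ell(n)$.*

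*Proof.* Clearly $R_n(A)\succeq A_+$, with equality if $A\succeq0$. Write $R_n(A)=A+g_{\varepsilon(A)}(A)$, where

$$g_\varepsilon(x):=\tfrac12\big((x^2+4\varepsilon^2)^{1/2}-x\big).$$

Let $A,B\in\mathcal S^n$ with $\varepsilon:=\varepsilon(A)\ge\varepsilon':=\varepsilon(B)$. We may suppose $\varepsilon>0$ and then, by homogeneity, $\varepsilon=1$. Since $|g_1-g_{\varepsilon'}|\le1-\varepsilon'$, relation (1) gives

$$\|g_1(B)-g_{\varepsilon'}(B)\|_E\le\varphi(n)(1-\varepsilon')\le\|A-B\|_E.$$

Put $U:=g_1(A)$, $V:=g_1(B)$ and $\tau:=\varphi(n)+1$. As $A,B\succeq-\varphi(n)I$, one has $0\prec U,V\preceq\tau I$. The identity $x=1/g_1(x)-g_1(x)$ shows that

$$B-A=V^{-1}T+TU\qquad\text{for }T:=(U-V)U^{-1}.$$

Lemma 1, with $X=V^{-1}$, $Y=U$ and $\sigma=1/\tau$, gives $\|U-V\|_E\le C\ell(\tau^2)\|A-B\|_E$. The upper bound follows, since $\ell(\tau^2)\le C\ell(\varphi(n))$.

Now let $R$ be a retraction or majorant on $\mathcal S^n$ with constant $L$ for the trace norm. Since $R(tI)\succeq tI$ for all $t>0$, one has $L\ge1$, so it suffices to consider large $n$. Replace $R$ with $t^{-1}R(t\,\cdot)$, where $t>\|R(0)\|_1$, and average as in Lemma 5. This produces an $L$-Lipschitzian reduced map. We conclude by applying Lemma 8 with the greatest $N$ such that $(40N)^{7N}\le n$. □

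**Remark.** The same orders hold for retractions of the hyperplane $\{\operatorname{tr}A=1\}$ onto the set of density operators. For the upper bounds, divide $A_+$ or $R_n(A)$ by its trace, which is at least 1. For the lower bounds, let $R$ be such a retraction, let $M$ be a projector of rank one and let $J$ be the injection of $\ker M$. Then

$$A\mapsto J^*R\big((1-\operatorname{tr}A)M+JAJ^*\big)J$$

is a retraction on the open unit ball in the sense of Definition 4, with modulus at most $\omega_R(2\delta)$. In infinite dimensions Theorem 9 applies. In finite dimensions Lemma 8 applies after dilation and averaging, since this map vanishes at 0.

## 5. STABILITY IN SEMIDEFINITE PROGRAMMING

We consider first a linear program in the trace class, with parameter $A\in\mathcal S_1$:

$$(\mathrm P_A)\qquad\text{minimize }\operatorname{tr}X\quad\text{subject to }X\in\mathcal S_1,\quad X\succeq0,\quad X-A\succeq0.$$

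Let $F(A)$ be its feasible set.

**Proposition 12.** *Problem $(\mathrm P_A)$ satisfies Robinson's qualification condition at each feasible point, and $F$ is 1-Lipschitzian for the Hausdorff distance. Yet no selection of $F$ is Lipschitzian on a nonempty open set. On each bounded open set, the optimal solution has a modulus of continuity of the least possible order among selections of $F$, namely $\delta\log\log(1/\delta)$.*

*Proof.* Every pair $(B_1,B_2)\in\mathcal S_1^2$ can be written $(X,X)-(X-B_1,X-B_2)$ with $X:=(B_1)_++(B_2)_+$, and the last pair is positive. This implies Robinson's condition. If $X\in F(A)$, then $X+(B-A)_+\in F(B)$, whence the Lipschitz property of $F$.

Let $P$ be the spectral projector of $A$ for $(0,\infty)$. Each $X\in F(A)$ satisfies

$$\operatorname{tr}X\ge\operatorname{tr}PXP\ge\operatorname{tr}PAP=\operatorname{tr}A_+,$$

with equality only if $X=PXP=A_+$. So $A_+$ is the unique solution. The selections of $F$ are the majorants, and Theorem 9 applies. □

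We turn to constraints with values in the space $\mathcal S$ of all bounded symmetric operators. Their optimality conditions involve the complementarity set

$$\Gamma:=\{(M,y)\in\mathcal S\times\mathcal S^*:\ M\succeq0,\ y\ge0,\ \langle y,M\rangle=0\},$$

where $y\ge0$ means that $y$ is nonnegative on $\mathcal S_+$. Up to the sign of $y$, this is the graph of the normal cone map of $\mathcal S_+$. The product $\mathcal S\times\mathcal S^*$ carries the sum norm.

**Theorem 13.** *For $(M_0,y_0)\in\Gamma$ the following assertions are equivalent:*

(a) *$M_0$ has closed range and finite dimensional kernel;*

(b) *there exist an open neighborhood $\mathcal U$ of $(M_0,y_0)$ and a Lipschitzian map $\rho:\mathcal U\to\Gamma$ that is the identity on $\mathcal U\cap\Gamma$.*

*Proof.* Suppose (a) holds. Decompose operators into blocks along $Z_0^\perp\oplus Z_0$, where $Z_0:=\ker M_0$. Near $M_0$ the block $M_{11}$ is positive and invertible. As in [17, Proposition 4], the map

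$$\Psi(M):=\big((M_{11},M_{12}),\ M_{22}-M_{12}^*M_{11}^{-1}M_{12}\big)$$

is a smooth diffeomorphism near $M_0$, and $M\succeq0$ if, and only if, the last component is positive semidefinite. The local diffeomorphism $(M,y)\mapsto(\Psi(M),y\circ\Psi'(M)^{-1})$ thus carries $\Gamma$ locally onto the set of those $((w,S),(w',S'))$ for which

$$w'=0,\qquad S\succeq0,\qquad S'\succeq0,\qquad\operatorname{tr}SS'=0.$$

Here $S$ and $S'$ act on $Z_0$. Sending $((w,S),(w',S'))$ to $((w,(S-S')_+),(0,(S-S')_-))$ defines a retraction onto this set, which is Lipschitzian because $Z_0$ is finite dimensional. Thus (b) holds.

Conversely, suppose that (b) holds with Lipschitz constant $L$ and that (a) fails. We first move to a convenient point of $\Gamma\cap\mathcal U$.

For each $\varepsilon>0$ the spectral subspace of $M_0$ for $[0,\varepsilon]$ is infinite dimensional. Hence $M':=(M_0-\varepsilon I)_+$ has an infinite dimensional kernel. On compact operators, $y_0$ coincides with $\operatorname{tr}(Y\,\cdot)$ for some $Y\succeq0$ in $\mathcal S_1$. The functional $y_s:=y_0-\operatorname{tr}(Y\,\cdot)$ vanishes on compact operators. It is nonnegative: if $T\succeq0$ and the projectors $F_k$ of finite rank increase to $I$, then

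$$\langle y_0,T\rangle\ge\langle y_0,T^{1/2}F_kT^{1/2}\rangle\to\operatorname{tr}YT.$$

Let $Y'$ be a spectral truncation of $Y$ of finite rank, and let $y':=y_s+\operatorname{tr}(Y'\,\cdot)$. Since $0\preceq M'\preceq M_0$ and $0\le y'\le y_0$, the pair $(M',y')$ is in $\Gamma$. We choose $\varepsilon$ and $Y'$ so that it is in $\mathcal U$.

Given $N\ge1$ and $q>1$, take orthonormal vectors $u_1,\dots,u_N,v_1,\dots,v_N$ in $\ker M'\cap\ker Y'$. Set $\lambda_i:=\theta q^{2i}$, $\mu_j:=\theta q^{2j-1}$ and

$$M_1:=M'+\sum_i\lambda_iu_iu_i^*,\qquad Y_1:=Y'+\sum_j\mu_jv_jv_j^*,\qquad y_1:=y_s+\operatorname{tr}(Y_1\,\cdot).$$

For $\theta>0$ small enough, $\zeta:=(M_1,y_1)$ belongs to $\Gamma\cap\mathcal U$.

We now linearize $\rho$ at $\zeta$. Let $V$ be the space of pairs $(P,Q)$ of real $N\times N$ matrices, with norm $\|P\|+2\|Q\|_1$. The map $\iota(P,Q):=(\widehat P,\operatorname{tr}(\widehat Q\,\cdot))$ is an isometry of $V$ into $\mathcal S\times\mathcal S^*$. It has a left inverse $\Pi$ of norm 1, which sends $(M,y)$ to the pair

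$$P_{ij}=\operatorname{Re}(u_i^*Mv_j),\qquad Q_{ij}=\tfrac12\langle y,u_iv_j^*+v_ju_i^*\rangle.$$

The maps $w\mapsto t^{-1}\Pi(\rho(\zeta+t\iota w)-\zeta)$ are $L$-Lipschitzian and vanish at 0. Along some sequence $t\to0_+$, they converge to an $L$-Lipschitzian map $\rho_0:V\to V$. We claim that $\rho_0$ is a retraction onto the subspace

$$V_0:=\{(P,Q):\ \mu_jP_{ij}+\lambda_iQ_{ij}=0\text{ for all }i,j\}.$$

Let $(M,y)\in\Gamma$ and let $T$ be a bounded operator. The function $s\mapsto\langle y,(I+sT)^*M(I+sT)\rangle$ has a minimum at 0, so that $\langle y,MT+T^*M\rangle=0$. Take $T=u_iv_j^*$ and subtract the same relation at $\zeta$. For $(P,Q):=\Pi((M,y)-\zeta)$ this gives

$$|\mu_jP_{ij}+\lambda_iQ_{ij}|\le\|M-M_1\|\,\|y-y_1\|.$$

For $(M,y)=\rho(\zeta+t\iota w)$ the right-hand side is $O(t^2)$. Hence $\rho_0(V)\subset V_0$.

Next let $w=(P,Q)\in V_0$. Write $P_{ij}=\lambda_iK_{ij}$ and $Q_{ij}=-\mu_jK_{ij}$, and set $O_t:=\exp(t\check K)$. Since $O_t-I$ has finite rank, the curve

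$$t\mapsto\big(O_tM_1O_t^*,\ y_s+\operatorname{tr}(O_tY_1O_t^*\,\cdot)\big)$$

lies in $\Gamma$. By (5) it equals $\zeta+t\iota w+O(t^2)$. As $\rho$ is Lipschitzian and fixes this curve for small $t$, we get $\rho_0(w)=w$. The claim is proved.

A theorem of Lindenstrauss ([15]; see also [3, Chapter 7]) states that if a subspace of a finite dimensional normed space is the range of an $L$-Lipschitzian retraction, then it is the range of a linear projection of norm at most $L$. Take such a projection onto $V_0$ and average it over the group of sign changes of rows and columns, acting simultaneously on $P$ and $Q$. These maps are isometries preserving $V_0$, and distinct positions $(i,j)$ correspond to distinct characters of the group. So the averaged projection acts on each position separately:

$$(P_{ij},Q_{ij})\mapsto(\alpha_{ij}P_{ij}+\beta_{ij}Q_{ij})(\lambda_i,-\mu_j),\qquad\lambda_i\alpha_{ij}-\mu_j\beta_{ij}=1.$$

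Testing it on matrices with a single nonzero entry gives $\mu_j|\alpha_{ij}|\le L$ and $\lambda_i|\beta_{ij}|\le2L$. Consequently

$$|\lambda_i\alpha_{ij}-1|\le2L/q\ \text{ for }j\le i,\qquad|\lambda_i\alpha_{ij}|\le L/q\ \text{ for }j>i.$$

Testing it on $(H,0)$ shows that the matrix $(\lambda_i\alpha_{ij}H_{ij})$ has operator norm at most $\pi L$. Letting $q\to\infty$, we get the same bound for the lower triangular part of $H$. On the unit vector with equal coordinates, the quadratic form of that part is at least $\log N-1$, by (6). As $N$ is arbitrary, we have a contradiction. □

Let $\mathcal X$ be a Banach space and let $f:\mathcal X\to\mathbb R$ and $g:\mathcal X\to\mathcal S$ be of class $C^1$. For $(p,z)\in\mathcal X^*\times\mathcal S$, the first-order optimality conditions for minimizing $f(x)-\langle p,x\rangle$ subject to $g(x)+z\succeq0$ read

$$f'(x)-y\circ g'(x)=p,\qquad(g(x)+z,y)\in\Gamma. \tag{7}$$

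The assumption of the next statement is the stability property provided by strong regularity [19]. For programs with finitely many variables and matrix constraints, strong regularity at local minimizers is characterized in [21].

**Corollary 14.** *Let $(a,y_0)$ solve (7) for $(p,z)=(0,0)$. Suppose that for all $(p,z)$ near $(0,0)$ the system has exactly one solution in a fixed neighborhood of $(a,y_0)$, and that this solution is a Lipschitzian function of $(p,z)$. Then $g(a)$ has closed range and finite dimensional kernel.*

*Proof.* For $(M,y)$ near $(g(a),y_0)$, put $p:=f'(a)-y\circ g'(a)$ and $z:=M-g(a)$. Let $(x,y')$ be the corresponding solution of (7), and set $\rho(M,y):=(g(x)+z,y')$. This map is Lipschitzian near $(g(a),y_0)$, with values in $\Gamma$. If $(M,y)\in\Gamma$, then $(a,y)$ solves (7) for these parameters, so that $\rho(M,y)=(M,y)$ by uniqueness. Theorem 13 applies. □

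**Question.** Does the conclusion of Corollary 14 persist when the solution map of (7) is only assumed to have the Aubin property?

**Conclusion.** For the operator norm, locally unique Lipschitzian solutions of the optimality conditions can occur only where the Schur complement of [17] reduces the constraint to a finite matrix inequality. In the trace class, feasibility cannot be restored in a Lipschitzian way near any point of the cone. The loss there is exactly an iterated logarithm, and the positive part attains it.

## REFERENCES

1. A. B. Aleksandrov and V. V. Peller (2011). Estimates of operator moduli of continuity. *J. Funct. Anal.* 261:2741–2796.
2. B. Beckermann and A. Townsend (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38:1227–1248.
3. Y. Benyamini and J. Lindenstrauss (2000). *Geometric Nonlinear Functional Analysis,* Vol. 1. American Mathematical Society, Providence, RI.
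4. R. Bhatia (1997). *Matrix Analysis.* Springer, New York.
5. J. F. Bonnans and A. Shapiro (2000). *Perturbation Analysis of Optimization Problems.* Springer, New York.
6. M. Caspers, D. Potapov, F. Sukochev, and D. Zanin (2015). Weak type estimates for the absolute value mapping. *J. Operator Theory* 73:361–384.
7. X. Chen and P. Tseng (2003). Non-interior continuation methods for solving semidefinite complementarity problems. *Math. Program.* 95:431–474.
8. E. B. Davies (1988). Lipschitz continuity of functions of operators in the Schatten classes. *J. London Math. Soc.* 37:148–157.
9. M. de Jeu and M. Messerschmidt (2014). A strong open mapping theorem for surjections from cones onto Banach spaces. *Adv. Math.* 259:43–66.
10. I. C. Gohberg and M. G. Krein (1969). *Introduction to the Theory of Linear Nonselfadjoint Operators.* American Mathematical Society, Providence, RI.
11. T. Kato (1973). Continuity of the map $S\to|S|$ for linear operators. *Proc. Japan Acad.* 49:157–160.
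12. H. Kosaki (1984). On the continuity of the map $\varphi\to|\varphi|$ from the predual of a $W^*$-algebra. *J. Funct. Anal.* 59:123–131.
13. H. Kosaki (1992). Unitarily invariant norms under which the map $A\to|A|$ is Lipschitz continuous. *Publ. Res. Inst. Math. Sci.* 28:299–313.
14. S. Kwapień and A. Pełczyński (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34:43–68.
15. J. Lindenstrauss (1964). On nonlinear projections in Banach spaces. *Michigan Math. J.* 11:263–287.
16. M. Messerschmidt (2019). On the Lipschitz decomposition problem in ordered Banach spaces and its connections to other branches of mathematics. In: *Positivity and Noncommutative Analysis.* Trends in Mathematics. Birkhäuser, Cham.
17. J.-P. Penot (2014). Optimality conditions in semidefinite programming. *Numer. Funct. Anal. Optim.* 35:1174–1196.
18. É. Ricard (2015). Hölder estimates for the noncommutative Mazur maps. *Arch. Math.* 104:37–45.
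19. S. M. Robinson (1980). Strongly regular generalized equations. *Math. Oper. Res.* 5:43–62.
20. W. Rudin (1962). Projections on invariant subspaces. *Proc. Amer. Math. Soc.* 13:429–432.
21. D. Sun (2006). The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications. *Math. Oper. Res.* 31:761–776.
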